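# Existence and Dimension of Transition Manifolds via the Growth of Relaxation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition manifold approach to model reduction presupposes that the transition densities of a high-dimensional reversible diffusion lie near a low-dimensional set. We ask whether this can be inferred from the relaxation rates alone, and show that it can. If a single rate $\lambda_k$ is large compared with $k^{2/(r+1)}$, then a nonexpansive map close to the identity sends the transition densities of most starting points into an $r$-dimensional polyhedron. The error bound involves neither the dimension of the state space nor the coefficients, requires no spectral gap, and has the optimal exponent. For $r\ge2$, an additional gradient bound yields a reaction coordinate that takes all its values in an $r$-dimensional polyhedron and reproduces the slow rates.

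## 1 Introduction

Stochastic models of molecules and other complex systems have many degrees of freedom, but their long-term behavior is often governed by a few. The relaxation rates $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ describe how slow this behavior is. Reaction coordinates describe which variables take part in it, and they are usually much harder to find.

The transition manifold framework of Bittracher et al. [4] treats the second problem geometrically. The transition densities $p^\tau_x$ are regarded as points of a Hilbert space. If they cluster around an $r$-dimensional manifold, a parametrization of that manifold captures the dominant eigenfunctions. Bittracher, Klus, Hamzi, Koltai and Schütte [3] showed how to learn this manifold through kernel embeddings. They stress that $r$ can be far smaller than the number of dominant eigenfunctions.

In this theory and its extensions [5, 6], the low-dimensional structure is either assumed or derived from a special form of the equations, such as a slow–fast splitting. The classical spectral criterion is a gap after the dominant eigenvalues, which leads to Markov state models [22]. It does not apply to a diffusive slow variable, whose rates have no large gap.

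This article asks whether *the relaxation rates alone can force a transition manifold of a given dimension to exist*. Weyl's law says that an $r$-dimensional diffusion has $\lambda_k\asymp k^{2/r}$, and we prove a nonasymptotic converse. Outside a set of equilibrium probability $\alpha$, the transition densities can be moved into an $r$-dimensional polyhedron, without increasing any distance, by a displacement of at most

$$
C_r\,\frac{k^{1/(r+1)}}{\sqrt{\lambda_k}}\Big(\frac1\alpha\sum_i\lambda_ie^{-2\lambda_i\tau}\Big)^{1/2}.
$$

Here $k\ge1$ is arbitrary, and $C_r$ depends on $r$ only.

Related results exist in three areas.

- In spectral graph theory, Kwok et al. [17] approximate a scalar function by a step function with $O(k)$ values, with an error controlled by $\lambda_k$. Our Lemma 3.2 is a Hilbert-valued counterpart.
- For Dirichlet forms, Hino [15] and Chen and Murugan [8] bound the martingale dimension by the spectral dimension. The martingale dimension is an exact rank. For nondegenerate diffusions it equals the dimension of the state space, so it does not detect approximate reducibility.
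- In metric geometry, the width inequalities of [13, 19] give continuous maps from sets of small volume or Hausdorff content to lower-dimensional complexes. Bate [2] and Takáč [23] construct 1-Lipschitz perturbations that lower measure or dimension, under qualitative hypotheses. Kovalev [16] lowers dimension by bi-Hölder maps.

Our problem needs three properties at once: Lipschitz constant one, a quantitative displacement bound, and independence of the ambient dimension. None of these works provides them together.

The article makes three contributions:

1. It proves the spectral criterion above (Theorem 2.5) and shows that its exponent is optimal.
2. It constructs $r$-dimensional reaction coordinates that reproduce the slow rates (Theorem 2.6).
3. It shows that $k$ balls of radius $\delta$, in any Euclidean space, can be collapsed nonexpansively into an $r$-dimensional polyhedron with displacement $C_rk^{1/(r+1)}\delta$ (Proposition 3.5 and Lemma 3.6).

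Section 2 introduces the notion of reducibility and states the results. Section 3 contains the construction, Section 4 gives examples, and Section 5 discusses what remains open. Two polyhedral lemmas are proved in the appendix.

## 2 Reaction coordinates and relaxation rates

Let $\mathbb X$ be a flat $n$-torus or the closure of a bounded connected open subset of $\mathbb R^n$. Let $\rho$ be a probability density and $a$ a symmetric matrix field, both smooth and positive (definite) in the interior. We also write $\rho$ for the measure, and $\|\cdot\|$ for the norm of $L^2_\rho$.

For a separable Hilbert space $\mathbb H$, let $\mathcal F(\mathbb H)$ consist of the weakly differentiable maps $F\in L^2_\rho(\mathbb X;\mathbb H)$ of finite energy

$$
\mathcal D(F)=\int|DF|^2\,d\rho,\qquad DF:=(\nabla F)\,a^{1/2},
$$

where $|DF|$ is the Hilbert–Schmidt norm. We study the reversible diffusion $X_t$ with Dirichlet form $(\mathcal D,\mathcal F(\mathbb R))$ and generator $\mathcal L=\rho^{-1}\nabla\cdot(\rho a\nabla)$. Overdamped Langevin dynamics is the case of constant scalar $a$.

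We assume that $x\mapsto p^\tau_x$ is continuous from $\mathbb X$ to $L^2_{1/\rho}$ for every $\tau>0$. The semigroup is then Hilbert–Schmidt. Hence $-\mathcal L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots$ and continuous orthonormal eigenfunctions $\varphi_i$. The functions $\psi_i=\rho\varphi_i$ are orthonormal in $L^2_{1/\rho}$, and

$$
p^\tau_x=\sum_ie^{-\lambda_i\tau}\varphi_i(x)\,\psi_i .
$$

For the map $p^\tau\colon x\mapsto p_x^\tau$, the following two quantities are therefore finite and determined by the spectrum:

$$
E_\tau:=\mathcal D(p^\tau)=\sum_i\lambda_ie^{-2\lambda_i\tau},\qquad
L_\tau:=\|\mathcal Lp^\tau\|=\Big(\sum_i\lambda_i^2e^{-2\lambda_i\tau}\Big)^{1/2}.
$$

We use two standard facts about Sobolev maps. First, two of them have the same derivative almost everywhere on the set where they agree. Second, if $T$ is a Hilbert-valued Lipschitz map on a closed set containing the range of $F$, then $T\circ F$ has finite energy and

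$$
|D(T\circ F)|\le(\operatorname{lip}T)(F)\,|DF|\quad\text{a.e.},\tag{1}
$$

where $\operatorname{lip}T$ is the pointwise Lipschitz constant.

### 2.1 Stable reducibility

In [3], a system is called $(\varepsilon,r)$-reducible if the *fuzzy transition manifold* $\widetilde{\mathbb M}=\{p^\tau_x:x\in\mathbb X\}$ lies within $\varepsilon$ of an $r$-dimensional manifold $\mathbb M\subset\widetilde{\mathbb M}$. An existence theorem has to require more than this.

**Example 2.1.** The compact set $\widetilde{\mathbb M}$ contains a finite $\varepsilon$-net, which is a zero-dimensional manifold. Closeness alone thus places no restriction on the system. However, the projection onto the net is discontinuous, and it cannot serve as a coordinate for a reduced diffusion. △

We therefore impose a condition on the projection. A map is *nonexpansive* if it is 1-Lipschitz, and a *polyhedron* is a finite union of closed simplices.

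**Definition 2.2.** The process is *stably $(\varepsilon,r,\alpha)$-reducible* at lag time $\tau$ if there are a polyhedron $\mathbb M\subset L^2_{1/\rho}$ of dimension at most $r$ and a nonexpansive map $Q\colon L^2_{1/\rho}\to L^2_{1/\rho}$ such that

$$
\sup_{x\in\mathbb X}\|Q(p^\tau_x)-p^\tau_x\|_{L^2_{1/\rho}}\le\varepsilon,
\qquad
\rho\{x:Q(p^\tau_x)\in\mathbb M\}\ge1-\alpha .
$$

Polyhedra allow for branching transition pathways. As in [4], we do not require $\mathbb M\subset\widetilde{\mathbb M}$. The exceptional set is in the spirit of the averaged conditions of [5, 6], and Section 4.3 shows that it is needed.

### 2.2 Quality of the resulting reaction coordinate

For a reaction coordinate $\xi$ of finite energy, define the *effective rates*

$$
\lambda_i^\xi=\inf_V\ \sup_{0\ne f\in V}\frac{\mathcal D(f)}{\|f\|^2},
$$

where $V$ runs over the $(i+1)$-dimensional spaces of Lipschitz functions of $\xi$. These are the min–max values of the effective dynamics of Legoll and Lelièvre [18, 24]. They satisfy $\lambda_i^\xi\ge\lambda_i$. It is known that they are controlled by approximation of the eigenfunctions in energy [21, 24]. We need the following version.

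**Lemma 2.3.** *Let $f_1,\dots,f_i$ be Lipschitz functions of $\xi$ with $\sum_j\|\varphi_j-f_j\|^2\le u^2$ and $\sum_j\mathcal D(\varphi_j-f_j)\le v$, where $0\le u\le\frac12$. Then $\lambda_i^\xi\le\lambda_i+8\lambda_iu+4v$.*

*Proof.* Put $f_0=\varphi_0=1$. For $f=\sum_{j\le i}c_j\varphi_j$ of norm one, let $g=\sum_{j\le i} c_j(\varphi_j-f_j)$. Then $\|g\|\le u$, $\mathcal D(g)\le v$ and $\|f-g\|\ge\frac12$. Since $\mathcal D(f)\le\lambda_i$,

$$
\mathcal D(f-g)-\lambda_i\|f-g\|^2\le2\langle(\mathcal L+\lambda_i)f,g\rangle+\mathcal D(g)\le2\lambda_iu+v .
$$

Now take $V=\operatorname{span}(f_0,\dots,f_i)$. ∎

The identity $\mathcal D(F-G)=\mathcal D(G)-\mathcal D(F)+2\mathcal D(F,F-G)$ gives

$$
\mathcal D(F-G)\le\mathcal D(G)-\mathcal D(F)+2\|\mathcal LF\|\,\|F-G\|.\tag{2}
$$

If $G=Q\circ F$ with $Q$ nonexpansive, then $\mathcal D(G)\le\mathcal D(F)$, so uniform closeness implies closeness in energy. A fixed Lipschitz constant larger than one would not give this. The mechanism is a quantitative form of the lower semicontinuity argument of Bouleau and Hirsch; see [10].

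**Proposition 2.4.** *Let the process be stably $(\varepsilon,r,\alpha)$-reducible. Put $\xi(x)=Q(p^\tau_x)$ and $\tilde\varphi_i(y)=e^{\lambda_i\tau}\langle y,\psi_i\rangle_{L^2_{1/\rho}}$.*

1. *We have $\|\varphi_i-\tilde\varphi_i\circ\xi\|_\infty\le e^{\lambda_i\tau}\varepsilon$ and $\sum_ie^{-2\lambda_i\tau}\mathcal D(\varphi_i-\tilde\varphi_i\circ\xi)\le2L_\tau\varepsilon$.*
2. *If $e^{\lambda_i\tau}\varepsilon\le\frac12$, then $\lambda_i^\xi-\lambda_i\le16e^{2\lambda_i\tau}L_\tau\varepsilon$.*
3. *The singular values $s_1\ge s_2\ge\dots$ of $Dp^\tau$ satisfy $\int_{\{\xi\in\mathbb M\}}\sum_{j>r}s_j^2\,d\rho\le2L_\tau\varepsilon$.*

*Proof.* By (1) and (2), $\mathcal D(p^\tau-\xi)\le2L_\tau\varepsilon$. Expansion in the basis $(\psi_i)$ gives the first claim.

For the second, use Lemma 2.3 with $u=e^{\lambda_i\tau}\varepsilon$ and $v=2e^{2\lambda_i\tau}L_\tau\varepsilon$, and note that $\lambda_i\le e^{\lambda_i\tau}L_\tau$.

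Finally, $D\xi$ has rank at most $r$ almost everywhere on $\{\xi\in\mathbb M\}$. There, $\sum_{j>r}s_j^2\le|Dp^\tau-D\xi|^2$ by the Eckart–Young theorem. ∎

The uniform bound in the first claim is the guarantee of [3, 4]. The other bounds use nonexpansiveness. The third shows that $r$ now has an intrinsic meaning: at typical points, the transition density is sensitive to at most $r$ directions.

### 2.3 A spectral criterion

**Theorem 2.5.** *For every integer $r\ge0$ there is a constant $C_r$ with the following property. For all $\tau>0$, $\alpha\in(0,1)$ and $k\ge1$, every process as above is stably $(\varepsilon,r,\alpha)$-reducible at lag time $\tau$ with*

$$
\varepsilon=C_r\,k^{1/(r+1)}\sqrt{\frac{E_\tau}{\alpha\lambda_k}}.\tag{3}
$$

Two special cases explain the bound:

1. For $r=0$ and $k=d+1$, it is small when there is a large gap after $\lambda_d$. The set $\mathbb M$ is then finite, and the preimages of its points play the role of the core sets of a Markov state model.
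2. If $\lambda_k\ge ck^{2/s}$ for one large $k$, then $\varepsilon$ is at most of order $k^{1/(r+1)-1/s}$. The exponent is negative for $r=\lfloor s\rfloor$, so a fractional growth dimension $s$ is rounded *down*.

On the exceptional set, $\xi$ may leave $\mathbb M$. If the slow eigenfunctions have little energy on sets of small probability, a further modification prevents this.

**Theorem 2.6.** *For every $d\ge1$ there are constants $c_d,C'_d>0$ with the following property. Let $r\ge2$ and $k\ge1$, and put*

$$
\Gamma=\lambda_d^{-1/2}\max_{1\le i\le d}\|D\varphi_i\|_{L^4_\rho},\qquad
\beta=\Gamma\Big(\frac{k^{2/(r+1)}\lambda_d}{\lambda_k}\Big)^{1/4}.
$$

*If $\beta\le c_d$, there is $\xi\in\mathcal F(\mathbb R^d)$, with values in a polyhedron of dimension at most $r$, such that*

$$
\lambda_i\le\lambda_i^\xi\le\lambda_i+C_d'\,\beta\,\lambda_d,\qquad i=1,\dots,d.
$$

## 3 Construction of the transition manifold

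Throughout, $m=r+1$, balls are closed, and $\mathcal H^m$ denotes Hausdorff measure. The *displacement* of a map $T$ is $\sup_y|T(y)-y|$. Both theorems will follow from a statement about general maps.

**Theorem 3.1.** *Let $F\in\mathcal F(\mathbb H)$ be continuous, $\alpha\in(0,1)$ and $k\ge1$. There are a nonexpansive map $Q\colon\mathbb H\to\mathbb H$ and a polyhedron $\mathbb M$ of dimension at most $r$ such that $\rho\{Q\circ F\in\mathbb M\}\ge1-\alpha$ and*

$$
\sup_{\mathbb X}|Q\circ F-F|\le C_r\,k^{1/m}\sqrt{\frac{\mathcal D(F)}{\alpha\lambda_k}} .
$$

The proof uses both embeddings compared in [3]. A Gaussian kernel embedding turns the spectral information into a covering by balls. Random linear maps then remove the dependence on the ambient dimension.

### 3.1 Covering by means of the kernel embedding

**Lemma 3.2.** *Let $F$ be as in Theorem 3.1 and nonconstant, and put $\delta^2=4\mathcal D(F)/(\alpha\lambda_k)$. There is a compact set $K=\bigcup_{j\ge1}K_j\subset F(\mathbb X)$ with $\rho\{F\in K\}\ge1-\alpha$ such that $K_j$ is covered by at most $16k\,2^{-j}$ balls of radius $2\sqrt j\,\delta$. In particular, only finitely many $K_j$ are nonempty.*

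*Proof.* Let $\eta$ be the canonical feature map of the kernel $\kappa(y,z)=\exp(-|y-z|^2/\delta^2)$ on $\mathbb H$. Then $|\eta|=1$ and $|\eta(y)-\eta(z)|^2\le2|y-z|^2/\delta^2$. Expand $\eta\circ F=\sum_i\varphi_i\mu_i$ with coefficients $\mu_i$ in the reproducing kernel Hilbert space. By (1),

$$
\sum_i\lambda_i|\mu_i|^2\le2\mathcal D(F)/\delta^2=\alpha\lambda_k/2 .
$$

Let $\mathsf P$ be the orthogonal projection onto the span of $\mu_0,\dots,\mu_{k-1}$. Then $\|(1-\mathsf P)\eta\circ F\|^2\le\sum_{i\ge k}|\mu_i|^2\le\alpha/2$. By Markov's inequality, the compact set

$$
K=\{y\in F(\mathbb X):|\mathsf P\eta(y)|^2\ge\tfrac12\}
$$

satisfies $\rho\{F\in K\}\ge1-\alpha$.

We next use an equilibrium measure, as in potential theory. Among the probability measures on $K$, let $\nu$ minimize $\iint\kappa\,d\nu\,d\nu$, and call the minimum $I_0$. Varying $\nu$ toward a point mass gives $\int\kappa(y,z)\,d\nu(z)\ge I_0$ for all $y\in K$. Integration against $\nu$ shows that equality holds $\nu$-almost everywhere. Thus, for $f\in L^2_\nu$,

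$$
\Big|\int f\eta\,d\nu\Big|^2\le\iint\kappa(y,z)\frac{f(y)^2+f(z)^2}2\,d\nu\,d\nu=I_0\int f^2d\nu .
$$

Taking adjoints gives $\int\langle v,\eta\rangle^2d\nu\le I_0|v|^2$ for all $v$. Summing over an orthonormal basis of the range of $\mathsf P$ gives $\frac12\le kI_0$. Consequently, for every $y\in K$,

$$
\frac1{2k}\le\int\kappa(y,z)\,d\nu(z)\le\sum_{j\ge1}e^{1-j}\,\nu\big(B(y,\sqrt j\,\delta)\big).
$$

Since $\sum_{j\ge1}e^{1-j}2^j<8$, there is a $j$ with $\nu(B(y,\sqrt j\,\delta))\ge2^j/(16k)$. Let $K_j$ be the set of $y\in K$ satisfying this inequality.

A subset of $K_j$ with mutual distances greater than $2\sqrt j\,\delta$ has at most $16k\,2^{-j}$ elements, because the corresponding balls are disjoint. A maximal such subset provides the centers of the cover. ∎

### 3.2 Nonexpansive collapse in codimension one

On the line, a set of small length can be collapsed by integrating the indicator function of its complement. Planar constructions of a similar kind rest on coverings by strips [1]. In arbitrary dimension we use optimal transport to a ball, as in the transport proof of the isoperimetric inequality.

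**Lemma 3.3.** *Let $Z\subset\mathbb R^q$ be compact with $\operatorname{vol}Z<\operatorname{vol}B(0,s)$. There is a convex function $w\in C^{1,1}(\mathbb R^q)$ with $|\nabla w|\le s$ and $0\le\nabla^2w\le I$ a.e. such that the nonexpansive map $P=\mathrm{id}-\nabla w$ sends $Z$ into a finite union of hyperplanes.*

*Proof.* Choose a nonempty bounded open set $U\supset Z$ with $\vartheta:=\operatorname{vol}B(0,s)/\operatorname{vol}U>1$. By Brenier's theorem [7], the gradient of some convex function $b$ pushes the uniform distribution on $U$ to that on $B(0,s)$. Passing to the supremum of its supporting affine functions with slopes in $B(0,s)$, we may assume that $b$ is $s$-Lipschitz on $\mathbb R^q$. Its subdifferential satisfies

$$
\operatorname{vol}\partial b(W)\ge\vartheta\operatorname{vol}W\quad\text{for all compact }W\subset U.\tag{4}
$$

Call $y_0$ a *contact point* of $b$ if there is a vector $v$ such that

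$$
b(y)\le b(y_0)+v\cdot(y-y_0)+\tfrac12|y-y_0|^2\quad\text{for all }y.\tag{5}
$$

Necessarily $|v|\le s$.

We first show, by Alexandrov's comparison argument, that $U$ contains no contact point. Suppose that $y_0\in U$ is one. For small $t>0$ put

$$
g(y)=b(y_0)+v\cdot(y-y_0)+\tfrac{1+t}2|y-y_0|^2-\tfrac{t^3}2,\qquad W=\{b\ge g\}.
$$

The set $W$ is a compact neighborhood of $y_0$, and (5) gives $W\subset B(y_0,t)\subset U$.

Let $\ell$ be an affine function supporting $b$ at a point of $W$. Then $g-\ell$ has a nonpositive minimum. At its minimizer $y_1$ we have $g\le\ell\le b$, so $y_1\in W$, and also $\nabla g(y_1)=\nabla\ell$. Hence $\partial b(W)\subset\nabla g(W)$. Now (4) gives $\vartheta\le(1+t)^q$, which is false for small $t$.

Next, approximate $b$ locally uniformly by maxima of finitely many supporting affine functions. Inequality (5) passes to limits, and both $Z$ and $B(0,s)$ are compact. Therefore some approximant

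$$
\tilde b(y)=\max_j\,(v_j\cdot y+b_j),\qquad|v_j|\le s,
$$

with distinct slopes $v_j$, has no contact point in $Z$. Define

$$
u(p)=\max_y\big(\tilde b(y)-\tfrac12|y-p|^2\big)=\max_j\big(v_j\cdot p+b_j+\tfrac12|v_j|^2\big),
$$

and let $w(y)=\min_p\big(u(p)+\frac12|y-p|^2\big)$ be the Moreau envelope of $u$. By [20], $w$ is convex with nonexpansive gradient, and $\nabla w(y)\in\partial u(P(y))$ for $P=\mathrm{id}-\nabla w$. This gives the bounds on $w$.

Suppose that only one index $j$ attains the maximum defining $u$ at $p=P(y)$. Then $y=p+v_j$, and

$$
\tilde b(y)-\tfrac12|y-p|^2\ge v_j\cdot p+b_j+\tfrac12|v_j|^2=u(p).
$$

So $y$ maximizes $\tilde b-\frac12|\cdot-p|^2$, which makes it a contact point of $\tilde b$. It follows that at least two indices are active at every point of $P(Z)$. Each pair of indices determines a hyperplane. ∎

### 3.3 Higher codimension by random linear maps

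For a linear map $A$, write $J_m(A)$ for the product of its $m$ largest singular values. This is the norm of the $m$-th exterior power of $A$, so it is submultiplicative. We denote Jacobian matrices by a prime.

**Lemma 3.4.** *There are constants $c_1,c_2>0$, depending only on $m$, with the following property. For $N\ge m$ and $y_1,\dots,y_k\in\mathbb R^N$, there is a nonexpansive $C^1$ map $T\colon\mathbb R^N\to\mathbb R^N$ of displacement at most $2k^{1/m}$ such that $T'$ is $c_2$-Lipschitz in operator norm and $J_m(T'(y_i))\le e^{-c_1}$ for all $i$.*

*Proof.* For $A\in\mathbb R^{m\times N}$, apply Lemma 3.3 to $Z=\bigcup_iB(Ay_i,1)$ with $s=2k^{1/m}$. Since $P(Z)$ is a null set, the area formula gives $\det(I-\nabla^2w)=0$ almost everywhere on $Z$. Hence $\Delta w\ge1$ there.

Convolve $w$ with a fixed mollifier supported in the unit ball. We obtain a smooth function $w_A$ with

$$
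|\nabla w_A|\le2k^{1/m},\qquad0\le\nabla^2w_A\le I,\qquad\Delta w_A(Ay_i)>\tfrac12\quad\text{for all }i.
$$

Its Hessian has a Lipschitz constant $c_3$ depending only on $m$. The same function works for all matrices near $A$. We can therefore choose $A\mapsto w_A$ to be Borel with countably many values.

Now let $A$ have independent centered Gaussian entries of variance $1/m$, and define

$$
T(y)=y-\mathbb E\big[A^\top\nabla w_A(Ay)\big].
$$

Then $T'=I-H$, where $H(y)=\mathbb E\big[A^\top\nabla^2w_A(Ay)A\big]$. We have $\mathbb E|Az|^2=|z|^2$ and $\mathbb E|Az|^4\le3|z|^4$. Testing against unit vectors gives the displacement bound and $0\le H\le I$. In particular, $T$ is nonexpansive. For $|z|=1$ we also have

$$
|z^\top(H(y)-H(\bar y))z|\le c_3\,\mathbb E\big[|Az|^2|A(y-\bar y)|\big]\le\sqrt3\,c_3|y-\bar y|,
$$

so we may take $c_2=\sqrt3\,c_3$.

Finally, let $O\in\mathbb R^{N\times m}$ be any fixed matrix with orthonormal columns. The square matrix $AO$ is almost surely invertible, and its law depends only on $m$. Thus

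$$
\operatorname{tr}\big(O^\top H(y_i)O\big)\ge\mathbb E\big[s_{\min}(AO)^2\,\Delta w_A(Ay_i)\big]\ge\tfrac12\mathbb E\,s_{\min}(AO)^2=:c_1>0 .
$$

The $m$ smallest eigenvalues $h_1,\dots,h_m$ of $H(y_i)$ therefore sum to at least $c_1$. Hence $J_m(T'(y_i))=\prod_j(1-h_j)\le e^{-c_1}$. ∎

We pass from contraction of volumes to a null image by the covering argument that Douady and Oesterlé [9] used for attractors.

**Proposition 3.5.** *Let $K\subset\mathbb R^N$ be covered by $k$ balls of radius $\delta$. There is a nonexpansive map $T\colon\mathbb R^N\to\mathbb R^N$ with $\mathcal H^m(T(K))=0$ and displacement at most $Ck^{1/m}\delta$, where $C$ depends only on $m$.*

*Proof.* We may assume $N\ge m$. Put $\theta=2^{-m}7^{-r}$. Choose an integer $l$ with $e^{-c_1l/m}\le\theta/3$, and put $\delta_0=\theta/(2lc_2)$.

Suppose first that $\delta=\delta_0$, and let $y_i$ be the centers of the balls. Apply Lemma 3.4 $l$ times, each time to the current images of the centers, and let $S$ be the composition. It is nonexpansive, has displacement at most $2lk^{1/m}$, and has an $lc_2$-Lipschitz derivative. Moreover $J_m(S'(y_i))\le e^{-c_1l}$, so the $m$-th singular value of $S'(y_i)$ is at most $\theta/3$.

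The Taylor remainder of $S$ on $B(y_i,\delta_0)$ is at most $lc_2\delta_0^2/2<\theta\delta_0/3$. Hence $S(B(y_i,\delta_0))$ lies within $2\theta\delta_0/3$ of an $r$-dimensional disc of radius $\delta_0$. This disc has a $\theta\delta_0/3$-net with at most $(1+6/\theta)^r\le(7/\theta)^r$ points.

After rescaling, we obtain for every $\delta$ a nonexpansive map $S$ of displacement at most $(2l/\delta_0)k^{1/m}\delta$ such that $S(K)$ is covered by $k_1\le(7/\theta)^rk$ balls of radius $\delta_1=\theta\delta$. By the choice of $\theta$,

$$
k_1^{1/m}\delta_1\le\tfrac12k^{1/m}\delta .
$$

Iterate this step. The displacements are bounded by a geometric series, so the compositions converge uniformly to a nonexpansive map $T$ of displacement at most $(4l/\delta_0)k^{1/m}\delta$.

The maps applied after step $j$ are nonexpansive. Thus $T(K)$ is covered by $k_j$ balls of radius $\delta_j=\theta^j\delta$ for every $j\ge1$, and $k_j\delta_j^m\to0$. ∎

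### 3.4 Passage to a polyhedron

The remaining modifications can be made arbitrarily small in the uniform norm.

**Lemma 3.6.** *Let $K\subset\mathbb R^N$ be compact with $\mathcal H^m(K)=0$, let $W\subset\mathbb R^N$ be bounded, and let $\gamma>0$. There is a nonexpansive map of $\mathbb R^N$ that moves each point of $W$ by at most $\gamma$ and sends $K$ into a polyhedron of dimension at most $r$.*

*Proof.* The proof is given in Appendix A. ∎

**Lemma 3.7.** *Let $r\ge2$ and $\gamma>0$. Let $G\in\mathcal F(\mathbb R^d)$ be bounded and map a measurable set $Y$ into a polyhedron of dimension at most $r$. Then there is $\xi\in\mathcal F(\mathbb R^d)$, with values in a polyhedron of dimension at most $r$, such that $|\xi-G|\le\gamma$ a.e. and*

$$
\mathcal D(\xi)\le(1+\gamma)\mathcal D(G)+C\int_{\mathbb X\setminus Y}|DG|^2\,d\rho,
$$

*where $C$ depends only on $d$.*

*Proof.* The proof is given in Appendix A. ∎

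### 3.5 Proof of the spectral criteria

*Proof of Theorems 3.1 and 2.5.* Constant maps $F$ are trivial. Otherwise take $\delta$, $K$ and $K_j$ from Lemma 3.2. Since $F(\mathbb X)$ is compact, an orthogonal projection onto a finite-dimensional subspace moves it as little as we wish. Apply such a projection first.

Then apply Proposition 3.5 in turn to the current images of the finitely many nonempty sets $K_j$. Nonexpansive maps preserve both the covering bounds and the $\mathcal H^m$-null sets already obtained. The final image of $K$ is therefore compact and $\mathcal H^m$-null. The total displacement of these steps is at most

$$
C\sum_{j\ge1}(16k\,2^{-j})^{1/m}\,2\sqrt j\,\delta=C'k^{1/m}\delta,
$$

with $C'$ depending only on $m$. Finish with Lemma 3.6, taking for $W$ the current image of $F(\mathbb X)$.

This proves Theorem 3.1, and Theorem 2.5 is the case $F=p^\tau$. ∎

*Proof of Theorem 2.6.* Let $\Phi=(\varphi_1,\dots,\varphi_d)$. If $r\ge d$, take $\xi=\Phi$. Otherwise all constants $C$ below can be bounded in terms of $d$. We have

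$$
\mathcal D(\Phi)\le d\lambda_d,\qquad\|\mathcal L\Phi\|\le\sqrt d\,\lambda_d,\qquad\Gamma\ge1 .
$$

Assume $\beta<1$ and apply Theorem 3.1 to $\Phi$ with $\alpha=\beta^2/\Gamma^4$. The map $G=Q\circ\Phi$ satisfies $|DG|\le|D\Phi|$ and $|G-\Phi|\le C\beta$. For $Y=\{G\in\mathbb M\}$, the Cauchy–Schwarz inequality gives

$$
\int_{\mathbb X\setminus Y}|DG|^2d\rho\le d\,\Gamma^2\lambda_d\sqrt\alpha=d\beta\lambda_d .
$$

Lemma 3.7 with $\gamma=\beta$ now yields $\xi$ with $\|\Phi-\xi\|\le C\beta$ and $\mathcal D(\xi)\le\mathcal D(\Phi)+C\beta\lambda_d$. By (2), $\mathcal D(\Phi-\xi)\le C\beta\lambda_d$. For $\beta$ small in terms of $d$, Lemma 2.3 applied to the components of $\xi$ completes the proof. ∎

## 4 Illustrative examples

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

### 4.1 Slow–fast systems with irregular coefficients

On $\mathbb T^r\times\mathbb T^{n-r}$ with $r\ge1$, let $\rho_0$ be uniform and $a_0=\operatorname{diag}(I_r,h^{-1}I_{n-r})$ with $0<h<1$. Consider any system with

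$$
\Lambda^{-1}a_0\le a\le\Lambda a_0,\qquad\Lambda^{-1}\rho_0\le\rho\le\Lambda\rho_0 .
$$

Its coefficients may couple all variables and oscillate on arbitrarily fine scales.

By the min–max principle, its rates are within a factor $\Lambda^3$ of the reference rates $|l|^2+|l'|^2/h$, where $(l,l')\in\mathbb Z^r\times\mathbb Z^{n-r}$. The ratios of consecutive positive rates thus stay bounded as $h\to0$, and no gap opens.

The number $k$ of reference rates below $1/h$ is at most $3^rh^{-r/2}$, and $\lambda_k\ge\Lambda^{-3}/h$. If $n\le\exp(\Lambda^{-3}/h)$, the product formula for the reference heat trace bounds $\sum_ie^{-\lambda_i}$, and hence $E_1$ and $L_1$, in terms of $r$ and $\Lambda$. Theorem 2.5 then gives stable reducibility to dimension $r$ at $\tau=1$, with

$$
\varepsilon\le C(r,\Lambda)\,\alpha^{-1/2}\,h^{1/(2r+2)} .
$$

No bound on any derivative of $a$ or $\rho$ enters.

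### 4.2 Optimality of the exponent

Take $\mathcal L=\Delta$ on $\mathbb T^m$, where $m=r+1$, and let $\tau=1$ and $\alpha=\frac12$. Counting lattice points gives $\lambda_k\ge k^{2/m}/9$ for all $k\ge1$. The Gram matrix of $Dp^1$ is

$$
\sum_{l\in\mathbb Z^m}e^{-2|l|^2}\,ll^\top=\frac{E_1}m\,I .
$$

By the third claim of Proposition 2.4, stable $(\varepsilon,r,\frac12)$-reducibility forces $\varepsilon\ge E_1/(4mL_1)$.

Suppose that (3) held with some function $g(k)$ in place of $k^{1/(r+1)}$. This example would give $g(k)\ge c\,k^{1/(r+1)}$ for every $k$, with $c>0$ independent of $k$. The factor in (3) is therefore optimal up to the constant.

### 4.3 Necessity of the exceptional set

Let $n=r+1$. Consider the Wright–Fisher diffusion on the simplex where $x_1,\dots,x_n$ and $x_0:=1-\sum_{i\ge1}x_i$ are nonnegative. It is given by

$$
a_{ij}=x_i(\delta_{ij}-x_j),\qquad\rho\propto(x_0x_1\cdots x_n)^{h-1}.
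$$

Its eigenfunctions are orthogonal polynomials, and those of degree $l$ have rate $l(l-1+(n+1)h)$ [12]. Thus $\lambda_1=\dots=\lambda_n=(n+1)h$ and $\lambda_{n+1}>2$. At $\tau=1/\lambda_1$ we have $E_\tau=O(h)$ as $h\to0$. Taking $k=n+1$ in (3) gives $\varepsilon=O(\sqrt{h/\alpha})$.

On the other hand, $\Phi=(\varphi_1,\dots,\varphi_n)$ is affine. By symmetry, it maps $\mathbb X$ bijectively onto a regular simplex centered at the origin. Since $\|\Phi\|^2=n$, this simplex has circumradius at least $\sqrt n$, and hence inradius at least $n^{-1/2}$.

The coordinates of $p^\tau_x$ along $\psi_1,\dots,\psi_n$ are $e^{-1}\Phi(x)$. Suppose that a continuous map $Q$ moves $\widetilde{\mathbb M}$ by less than $e^{-1}n^{-1/2}$. By Brouwer's fixed point theorem, the same coordinates of $Q(p^\tau_x)$ cover an open subset of $\mathbb R^n$. So $Q(\widetilde{\mathbb M})$ lies in no $r$-dimensional polyhedron.

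Consequently $\alpha=0$ forces $\varepsilon\ge e^{-1}n^{-1/2}$, however large the spectral gap is.

## 5 Conclusion and future work

The relaxation rates of a reversible diffusion give an upper bound on the dimension of its transition manifold. It suffices that one rate be much larger than Weyl's law permits in dimension $r+1$. The resulting reaction coordinate approximates the slow eigenfunctions in energy as well as uniformly, and so it preserves the slow rates.

These are existence results. The construction does not bound the number of simplices of $\mathbb M$, and the constants $C_r$ have not been optimized. Control of both would be needed for an algorithm.

Theorem 2.6 also uses a gradient bound in addition to the spectrum, and its coordinate has finite energy but need not be continuous. The condition $r\ge2$ comes from the local integrability of $|y|^{-2}$ in Lemma 3.7. We leave open under which conditions the same conclusion holds for graph-valued coordinates.

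## A Proof of the polyhedral lemmas

Call a map of $\mathbb R^N$ a *$\gamma$-move* if it is $(1+\gamma)$-Lipschitz and has displacement at most $\gamma$. A composition of a fixed number of sufficiently small moves is as small a move as we wish.

*Piecewise affine* means continuous and affine on each cell of a finite polyhedral decomposition. Such maps send polyhedra to polyhedra without raising the dimension.

**Lemma A.1.** *For every polyhedron $\Pi\subset\mathbb R^N$ of dimension at most $l$ and every $\gamma>0$, some piecewise affine $\gamma$-move sends a neighborhood of $\Pi$ into a polyhedron of dimension at most $l$.*

*Proof.* We use induction on $l$, starting from the empty set for $l=-1$. Triangulate $\Pi$. Let $R$ be a small piecewise affine move that sends an open neighborhood $U$ of the $(l-1)$-skeleton into a polyhedron $\Pi'$ of dimension at most $l-1$.

For each $l$-simplex $\sigma$, the compact set $\sigma\setminus U$ meets no other simplex. We can thus choose piecewise affine functions $\chi_\sigma\colon\mathbb R^N\to[0,1]$ with disjoint compact supports, such that $\chi_\sigma=1$ near $\sigma\setminus U$ and $\operatorname{supp}\chi_\sigma\cap\Pi\subset\sigma$.

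Take orthonormal coordinates in which the affine hull of $\sigma$ is a coordinate subspace. On $\operatorname{supp}\chi_\sigma$, replace each normal coordinate $t$ of a point $y$ by

$$
\operatorname{sgn}(t)\,\big(|t|-s\chi_\sigma(y)\big)_+ .
$$

Leave all points outside the supports fixed. The resulting map $S$ is piecewise affine. Its displacement is at most $s\sqrt N$, and its Lipschitz constant is at most $1+s\sqrt N\max_\sigma\operatorname{Lip}\chi_\sigma$.

The map $S$ fixes $\Pi$ pointwise, and it sends a neighborhood of each point of $\sigma\setminus U$ into $\sigma$. Hence it sends a neighborhood of $\Pi$ into $\Pi\cup U$. For small $s>0$, the map $R\circ S$ is a $\gamma$-move that sends this neighborhood into $R(\Pi)\cup\Pi'$. ∎

*Proof of Lemma 3.6.* Suppose that $K$ lies in a polyhedron of dimension $q>r$, as it does initially with $q=N$ unless $N\le r$. We construct an arbitrarily small move that sends $K$ into a polyhedron of dimension at most $q-1$.

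Triangulate the polyhedron, and let $\Sigma$ be its $(q-1)$-skeleton. By Lemma A.1, there are $s_0>0$ and a small piecewise affine move $R$ that sends the $2s_0$-neighborhood of $\Sigma$ into a polyhedron of dimension at most $q-1$. For the $q$-simplices $\sigma$, the sets

$$
K_\sigma=\{y\in K\cap\sigma:\operatorname{dist}(y,\Sigma)\ge s_0\}
$$

are compact, disjoint and of $q$-dimensional measure zero. Choose Lipschitz cutoffs $\chi_\sigma\colon\mathbb R^N\to[0,1]$ with disjoint compact supports and $\chi_\sigma=1$ on $K_\sigma$.

For $0<s<s_0$, apply Lemma 3.3 to $K_\sigma$ within the affine hull of $\sigma$. Extend the resulting map $P_\sigma$ by the identity in the normal directions, and put

$$
S=\mathrm{id}+\sum_\sigma\chi_\sigma\,(P_\sigma-\mathrm{id}).
$$

Its displacement is at most $s$. Since convex combinations of nonexpansive maps are nonexpansive, its Lipschitz constant is at most $1+s\max_\sigma\operatorname{Lip}\chi_\sigma$.

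The map $S$ sends each $K_\sigma$ into a polyhedron of dimension at most $q-1$. It sends the rest of $K$ into the $2s_0$-neighborhood of $\Sigma$. For small $s$, the map $R\circ S$ is therefore the desired move.

The new image of $K$ is again compact and $\mathcal H^m$-null. After at most $N-r$ steps we obtain a $\gamma'$-move $T$, with $\gamma'$ arbitrarily small, that sends $K$ into a polyhedron of dimension at most $r$. The map $T/(1+\gamma')$ is nonexpansive and moves a point $y$ by at most $\gamma'(1+|y|)$. ∎

*Proof of Lemma 3.7.* We use the projections of Federer and Fleming [11], with centers chosen by averaging as in [14].

Let $\mathbb M\supset G(Y)$ be the given polyhedron. Suppose that $G$ takes values in a polyhedron $\Pi\supset\mathbb M$ of dimension $q>r$, starting with $q=d$. Triangulate $\Pi$ so that $\mathbb M$ is a subcomplex. Then $\mathbb M$ lies in the $(q-1)$-skeleton $\Sigma$. By Lemma A.1, a small piecewise affine move $R$ sends an open set $U\supset\Sigma$ into a polyhedron of dimension at most $q-1$.

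In each $q$-simplex $\sigma$, cover $\sigma\setminus U$ by finitely many grid cubes of small side $h$ that lie in the relative interior of $\sigma$. Fix such a cube $I$. Since $q\ge3$, the average of $h^2|y-z|^{-2}$ over $z$ in the concentric cube of side $h/2$ is at most $C(q)$, uniformly in $y$. Hence this smaller cube contains a point $z$ with $\rho\{G=z\}=0$ and

$$
\int_{\{G\in\operatorname{int}I\}}\frac{h^2}{|G-z|^2}\,|DG|^2\,d\rho\le C(q)\int_{\{G\in\operatorname{int}I\}}|DG|^2\,d\rho .\tag{6}
$$

Let $g$ be the Minkowski functional of $I$ with respect to $z$. For $0<t<1$, put

$$
\pi_t(y)=z+\frac{y-z}{\max(g(y),t)},\qquad y\in I.
$$

Do this in every cube, and let $\pi_t$ be the identity on the rest of $\Pi$. Then $\pi_t$ is Lipschitz on $\Pi$ and fixes the boundaries of the cubes. In the interior of $I$ it satisfies $\operatorname{lip}\pi_t(y)\le C(q)h/|y-z|$, uniformly in $t$.

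By (1) and (6), the maps $\pi_t\circ G$ are bounded in $\mathcal F(\mathbb R^d)$. As $t\to0$, they converge almost everywhere, and weakly in $\mathcal F(\mathbb R^d)$, to a map $G_1$ with values in $U\cup\bigcup_I\partial I$. We have $|G_1-G|\le h\sqrt q$, and $G_1=G$ on $Y$ because the cubes do not meet $\Sigma$. By weak lower semicontinuity,

$$
\int_{\mathbb X\setminus Y}|DG_1|^2d\rho\le C(q)\int_{\mathbb X\setminus Y}|DG|^2d\rho .
$$

The map $R\circ G_1$ takes values in a polyhedron of dimension at most $q-1$ that contains $R(\mathbb M)$. It sends $Y$ into $R(\mathbb M)$, which has dimension at most $r$.

We repeat this step at most $d-r$ times. Each step changes the map arbitrarily little in the uniform norm. It multiplies the energy on $Y$ by at most a factor arbitrarily close to one, and the energy on $\mathbb X\setminus Y$ by at most a constant depending on $d$. ∎
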